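\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{Distributed Aggregative Optimization\\ at the Optimal Rate on Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies distributed aggregative optimization, in which the cost of each agent depends on its own state and on a network-wide aggregate. Liu et al.\ proved that gradient tracking with heavy ball or Nesterov momentum converges linearly on undirected graphs, but the rate they certify is not accelerated. Under their assumptions on the costs, we determine up to absolute constants how many communication rounds first-order span methods need on \emph{every} strongly connected directed graph. The answer is $\Theta(\Delta+R_\kappa\sqrt\kappa\log(1/\epsilon))$, where $\Delta$ is the diameter and $\kappa$ is the condition number. The parameter $R_\kappa$ is the time needed for one rough average, plus a weighted fourth-moment norm of the distances to a majority of the agents. It is at most a constant times the diameter and the inverse square root of the spectral gap, and can be polynomially smaller than both. A multi-scale gradient tracking algorithm attains the bound. We also show that aggregative optimization can be polynomially slower than consensus optimization on the same graph.
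\end{abstract}

\section{Introduction}
In placement, surveillance and economic dispatch problems, each agent controls a private state, while its cost also depends on an average formed from all states. Li, Xie and Hong \cite{LXH} formulated this as distributed aggregative optimization and solved it by distributed aggregative gradient tracking (DAGT). Chen et al.\ \cite{Chen} obtained linear convergence on directed graphs. Liu, Chen, Cai, Xu and Chu \cite{Liu} added momentum to DAGT. Their Theorems 1 and 2 show that the resulting algorithms, DAGT-HB and DAGT-NES, converge linearly when the total cost is strongly convex. They establish a speed-up only for a separable quadratic example, and leave general costs, unbalanced graphs and constraints for future work.

More is known about consensus optimization, where all agents share one variable. Let $\kappa$ be the condition number, $\Delta$ the diameter and $1-\rho$ the spectral gap. Exact averaging along a spanning tree gives $O(\Delta\sqrt\kappa\log(1/\epsilon))$ rounds \cite{Scaman}, and this applies to aggregative problems too. For strongly convex local costs, $O(\sqrt{\kappa/(1-\rho)}\log(1/\epsilon))$ rounds suffice, which is optimal on the worst graph with a given gap \cite{Scaman,KSR}. Ye et al.\ \cite{Ye} allow nonconvex local costs at the price of a factor $\log\kappa$. For stochastic nonconvex problems with limited bandwidth, Tyurin \cite{Tyurin} gives bounds that are nearly tight on each graph.

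We ask for the best rate of aggregative optimization on a \emph{given} graph. Neither $\Delta$ nor $\rho$ determines it. Our contributions are the following.
\begin{enumerate}
\item We propose multi-scale DAGT (DAGT-MS) and prove that it contracts by $1-1/(27\sqrt\kappa)$ per iteration (Theorem \ref{th:rate}). Local costs may be nonconvex, the aggregation may be nonlinear, and the graph may be directed and unbalanced. Local constraints can be added.
\item We define a graph parameter $R_\kappa$ and show that an iteration costs $O(R_\kappa)$ rounds. We prove a matching lower bound for span methods on every strongly connected graph (Theorem \ref{th:main}).
\item We show that $R_\kappa=O(\min\{\Delta,(1-\rho)^{-1/2}\})$, with a gain of order $N^{1/5}$ over both quantities on some trees with $N$ nodes. On other trees, the optimal aggregative rate is slower than the consensus rate by a factor of order $N^{1/6}$.
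\end{enumerate}

Several ingredients come from earlier work. We use the two trackers of \cite{LXH} and the form of Nesterov's method in \cite{AT}. Evaluating gradients at predicted iterates appears in \cite{DANA}, and correcting an estimate when delayed information arrives is related to \cite{Flas,SK}. The hard instances descend from the chains in \cite{Nes,AS,Scaman}. Our moment parameter is a relative of the spread constant \cite{ABS}. Approximating the averaging matrix by local matrices through a large well-connected subset is the theme of \cite{KLVZ}.

Section 2 fixes the setting. Section 3 presents and analyzes DAGT-MS, and Section 4 determines the round complexity. Section 5 compares the result with earlier bounds, and Section 6 concludes. Three proofs are deferred to the Appendix.

\section{Preliminaries and Problem Setup}
\subsection{Basic Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\one$ for the all-ones vector in $\R^N$, and $K=\frac1N\one\one^\top$. An $N\times N$ matrix $W$ acts on stacked vectors in $\R^{Nd}$ as $W\otimes I_d$. Inequalities between vectors are entrywise. Logarithms are natural unless a base is shown, and the constants in $O$, $\Omega$ and $\Theta$ are absolute.

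For $\kappa\ge1$ and a nonnegative $\psi\in\R^N$, put
\[
\omega(t)=t^2\exp(t/\sqrt\kappa),\qquad
|\psi|_\kappa=\inf\Big\{\sigma>0:\ \frac1N\sum_i\omega(\psi_i/\sigma)^2\le1\Big\}.
\]
With $m_4(\psi)=(\frac1N\sum_i\psi_i^4)^{1/4}$, direct substitution gives
\begin{equation}\label{eq:m4}
m_4(\psi)\le|\psi|_\kappa\le2\max\big\{m_4(\psi),\ \max_i\psi_i/\sqrt\kappa\big\}.
\end{equation}

\subsection{Graph Theory}
Let $\mathcal G$ be a directed graph on $\mathcal V=\{1,\dots,N\}$, $N\ge2$. The length of a shortest path from $j$ to $i$ is $\dist(j,i)$, and $\Delta$ is its maximum. Distances from or to a set are minima over that set.

\begin{assumption}
$\mathcal G$ is strongly connected.
\end{assumption}

In one \emph{round}, each agent may send a message of any length along each outgoing edge. Hence $r$ rounds suffice to multiply by any matrix in
\[
\mathcal B_r=\{W\in\R^{N\times N}:\ W_{ij}=0\text{ whenever }\dist(j,i)>r\},
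\]
and several multiplications can run at the same time.

\begin{definition}\label{def:R}
For a nonempty $S\subseteq\mathcal V$, let $\psi^S_i=\dist(S,i)+\dist(i,S)$. Define
\begin{gather*}
\tau=\min\{r\in\mathbb Z_{\ge0}:\ \|W-K\|\le\tfrac1{10}\text{ for some }W\in\mathcal B_r\},\\
\sigma_\kappa=\max_{|S|\ge N/2}|\psi^S|_\kappa,\qquad R_\kappa=\tau+\sigma_\kappa .
\end{gather*}
\end{definition}

We have $1\le\tau\le\Delta$. Indeed $K\in\mathcal B_\Delta$, while a diagonal $W$ satisfies $\one^\top(K-W)\one+\operatorname{tr}(W-K)=N-1$ and thus $\|W-K\|\ge1/4$.

\subsection{Problem Formulations}
The agents solve
\begin{equation}\label{eq:prob}
\min_x\ F(x)=\sum_{i=1}^Nf_i\Big(x_i,\frac1N\sum_{j=1}^N\phi_j(x_j)\Big).
\end{equation}
The state $x_i\in\R^{n_i}$ and the differentiable maps $f_i:\R^{n_i}\times\R^d\to\R$ and $\phi_i:\R^{n_i}\to\R^d$ are private to agent $i$. For $u\in\R^{Nd}$, the vectors $\phi(x)$, $\nabla_1f(x,u)$ and $\nabla_2f(x,u)$ stack the blocks $\phi_i(x_i)$, $\nabla_1f_i(x_i,u_i)$ and $\nabla_2f_i(x_i,u_i)$. The matrix $\nabla\phi(x)$ is block diagonal with blocks $\nabla\phi_i(x_i)\in\R^{n_i\times d}$. Then $\nabla F(x)=H(x,K\phi(x))$, where
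\[
H(x,u)=\nabla_1f(x,u)+\nabla\phi(x)K\nabla_2f(x,u).
\]
The next three assumptions are those of \cite{Liu}.

\begin{assumption}
$F$ is $\mu$-strongly convex, and $\|H(x,u)-H(x',u')\|\le L_1(\|x-x'\|+\|u-u'\|)$.
\end{assumption}
\begin{assumption}
$\|\nabla_2f(x,u)-\nabla_2f(x',u')\|\le L_2(\|x-x'\|+\|u-u'\|)$.
\end{assumption}
\begin{assumption}
$\|\nabla\phi_i(x_i)\|\le L_3$ for all $i$ and $x_i$.
\end{assumption}

Let $x^*$ be the minimizer, $F^*=F(x^*)$, and
\[
L=(L_1+L_2L_3)(1+L_3),\qquad\kappa=L/\mu .
\]
Since $\nabla F$ is $L_1(1+L_3)$-Lipschitz, $F$ is $L$-smooth and $\kappa\ge1$. Varying one block at a time shows that each $\nabla_2f_i$ satisfies the bound in Assumption 3, and that each $\nabla_1f_i(x_i,\cdot)$ is $(L_1+L_2L_3)$-Lipschitz. Let $\mathcal P_\kappa$ be the class of problems \eqref{eq:prob}, in any finite dimensions, that satisfy Assumptions 2--4 with constants for which $L/\mu=\kappa$.

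\begin{definition}\label{def:span}
In a \emph{span method}, agent $i$ keeps subspaces $\mathcal X_i\subseteq\R^{n_i}$ and $\mathcal U_i\subseteq\R^d$, initially $\{0\}$. In a local step it chooses $x\in\mathcal X_i$ and $u,s\in\mathcal U_i$. It adjoins $\nabla_1f_i(x,u)$ and $\nabla\phi_i(x)s$ to $\mathcal X_i$, and $\phi_i(x)$ and $\nabla_2f_i(x,u)$ to $\mathcal U_i$. A round replaces each $\mathcal U_i$ by the sum of the $\mathcal U_j$ with $\dist(j,i)\le1$.

Let $\mathcal X_i(t)$ and $\mathcal U_i(t)$ be the largest spaces reachable with $t$ rounds and any number of local steps. The \emph{round complexity} $\mathcal N(\mathcal G,\kappa,\epsilon)$ is the least $t$ such that, for every problem in $\mathcal P_\kappa$, some $x\in\prod_i\mathcal X_i(t)$ satisfies $F(x)-F^*\le\epsilon(F(0)-F^*)$.
\end{definition}

This is the aggregative counterpart of the models in \cite{AS,Scaman}. After the starting point is translated to $0$, it contains DAGT, DAGT-HB, DAGT-NES and the algorithm below.

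\section{DAGT-MS}
A rough average is available quickly, whereas an exact one must wait for the most remote agent. DAGT-MS uses averages of all intermediate qualities at once. Their errors are measured with agent-dependent weights.

\begin{definition}\label{def:ladder}
A \emph{ladder} of integer width $R\ge1$ consists of matrices $W_j\in\mathcal B_{2^jR}$, $0\le j\le J$, with $W_J=K$, and positive definite matrices $\Gamma_j=\operatorname{diag}(\gamma_{j,1},\dots,\gamma_{j,N})$, $0\le j<J$, such that
\begin{equation}\label{eq:ladder}
\|\Gamma_j^{-1/2}(W_j-K)\Gamma_j^{-1/2}\|\le1,\quad
\gamma_{j,i}\ge\frac{\operatorname{tr}\Gamma_j}{2N},\quad
\sum_{j=0}^{J-1}\omega(2^j)\gamma_{j,i}\le1 .
\end{equation}
\end{definition}

Ladders are constructed in Section 4. Given one, set
\begin{gather}
\theta=\frac1{27\sqrt\kappa},\qquad q=\frac1{1-\theta},\notag\\
c_{m,i}=L\theta\Big(1_{\{m=0\}}+90\sum_{j=\max\{m-1,0\}}^{J-1}2^jq^{2^j}(3/2)^{j+1-m}\gamma_{j,i}\Big),\quad 0\le m\le J.\label{eq:c}
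\end{gather}
The algorithm generates states $x_k$ and auxiliary points $w_k$, with $x_k=w_k=x_0$ for $k\le0$. Iteration $k\ge1$ has three parts.

\emph{Forecasts.} The forecast of $x_k$ made $2^j$ iterations in advance is
\begin{equation}\label{eq:y}
y_k^j=q^{-2^j}x_{k-2^j}+(1-q^{-2^j})w_{k-2^j},\qquad 0\le j\le J.
\end{equation}
We abbreviate $y_k=y_k^0$.

\emph{Tracking.} Let $\mathcal T_k^J(y)=\big(K\phi(y),K\nabla_2f(y,K\phi(y))\big)$. Write $(u_k^j,s_k^j)=\mathcal T_k^j(y_k^j)$ at every level, and for $j=J-1,\dots,0$ define $\mathcal T_k^j(y)=(u,s)$ by
\begin{equation}\label{eq:track}
\begin{aligned}
u&=u_k^{j+1}+W_j\big(\phi(y)-\phi(y_k^{j+1})\big),\\
s&=s_k^{j+1}+W_j\big(\nabla_2f(y,u)-\nabla_2f(y_k^{j+1},u_k^{j+1})\big).
\end{aligned}
\end{equation}
The level-$j$ estimate of $\nabla F(y_k)$ is
\begin{equation}\label{eq:g}
g_k^j=\nabla_1f(y_k,\hat u_k^j)+\nabla\phi(y_k)\hat s_k^j,\qquad(\hat u_k^j,\hat s_k^j)=\mathcal T_k^j(y_k).
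\end{equation}
In particular $g_k^J=\nabla F(y_k)$. We put $g_k^j=0$ for $k\le0$.

\emph{Update.} The roughest estimate is used at once, and better ones enter later as corrections:
\begin{align}
p_k&=g_k^0-\mu y_k+\sum_{j=1}^Jq^{1-2^j}\big(g_{k+1-2^j}^j-g_{k+1-2^j}^{j-1}\big),\label{eq:p}\\
w_{i,k}&=\frac{\sum_{m=0}^Jc_{m,i}w_{i,k-2^m}-p_{i,k}}{\mu+\sum_{m=0}^Jc_{m,i}},\label{eq:w}\\
x_k&=(1-\theta)x_{k-1}+\theta w_k.\label{eq:x}
\end{align}

We first check that the network can follow this schedule.

\begin{lemma}\label{lem:time}
The pair $(x_k,w_k)$ can be computed within $2\Delta+4Rk$ rounds.
\end{lemma}
\begin{proof}
Spend $2\Delta$ rounds computing $\mathcal T_1^J(x_0)$. Then start a clock whose unit is $4R$ rounds. An evaluation of $\mathcal T_k^j$ consists of two multiplications by $W_j$ and takes $2^{j-1}$ units. Suppose that $(x_l,w_l)$ is available at time $l$ for $0\le l<k$.

By downward induction on $j$, the pair $(u_k^j,s_k^j)$ is available at time $\max\{0,k-2^{j-1}\}$. Indeed, if $2^j\ge k$, all forecasts of level at least $j$ equal $x_0$, so the pair is $\mathcal T_1^J(x_0)$. Otherwise its inputs are available at time $k-2^j$.

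Thus all evaluations in \eqref{eq:g} can start at time $k-1$. The same holds for earlier iterations, so $g_l^j$ is available at time $l-1+2^{j-1}$ for $1\le l\le k$. It is first used in iteration $l-1+2^j$. Hence $p_k$, $w_k$ and $x_k$ are available at time $k$.
\end{proof}

\subsection{Auxiliary Results}
Fix a final iteration $\bar k\ge1$. Put $z_k=w_k-x^*$ for $k\le\bar k$ and $z_k=0$ for $k>\bar k$. For a sequence $\xi=(\xi_k)$ of stacked vectors, define $[\xi]\in\R^N$, and define $D_m\in\R^N$, by
\[
[\xi]_i=\Big(\sum_{k=1}^{\bar k}q^k\|\xi_{i,k}\|^2\Big)^{1/2},\qquad
D_{m,i}=\Big(\sum_{k\ge1}q^k\|z_{i,k}-z_{i,k-2^m}\|^2\Big)^{1/2}.
\]
Let $\|v\|_j=\|\Gamma_j^{1/2}v\|$ for $v\in\R^N$. Finally, let $\Psi=\frac\mu2\|\cdot\|^2$ and $F_0=F-\Psi$, which is convex.

Lemmas \ref{lem:fore}--\ref{lem:corr} bound all errors in terms of the $D_m$, and Lemma \ref{lem:mem} shows that \eqref{eq:w} supplies negative terms that cancel them. We begin with the forecasts.

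\begin{lemma}\label{lem:fore}
For $0\le j'\le j<J$,
\[
[y^{j'}-y^{j+1}]\le Z_j:=3\theta\,2^jq^{2^j}\sum_{m=0}^{j+1}D_m .
\]
\end{lemma}
\begin{proof}
Let $h=2^j$ with $0\le j\le J$. Since \eqref{eq:x} holds for all integers $k$,
\[
x_k-y_k^j=\theta\sum_{l=0}^{h-1}q^{-l}(w_{k-l}-w_{k-h}).
\]
The binary expansion of $h-l$ splits $w_{k-l}-w_{k-h}$ into terms $w_{k-r}-w_{k-r-2^m}$ with distinct $m\le j$ and with offsets $0\le r<h$ that do not depend on $k$. Such a term vanishes for $k\le r$, so its bracket is at most $q^{r/2}D_m$. Hence $[x-y^j]\le\theta hq^{h/2}\sum_{m\le j}D_m$. Apply this at levels $j'$ and $j+1$ and add.
\end{proof}

Next we bound the gradient errors $e_k^m=g_k^m-\nabla F(y_k)$.

\begin{lemma}\label{lem:err}
For $0\le m<J$ and every nonnegative $v\in\R^N$,
\[
v^\top[e^m]\le5L\sum_{j=m}^{J-1}\|v\|_j\|Z_j\|_j .
\]
\end{lemma}
\begin{proof}
Let $E_j=W_j-K$. The first condition in \eqref{eq:ladder} gives $\|\Gamma_j^{-1/2}[E_j\xi]\|\le\|[\xi]\|_j$. The second gives $\|Kv\|_j^2\le\frac1N\operatorname{tr}(\Gamma_j)\|v\|^2\le2\|v\|_j^2$. The third gives $\gamma_{j,i}\le1$. Since also $[K\xi]\le K[\xi]$, we obtain
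\begin{equation}\label{eq:facts}
\begin{gathered}
v^\top[E_j\xi]\le\|v\|_j\|[\xi]\|_j,\qquad v^\top K[E_j\xi]\le\sqrt2\,\|v\|_j\|[\xi]\|_j,\\
\|[W_j\xi]\|_j\le(1+\sqrt2)\|[\xi]\|_j .
\end{gathered}
\end{equation}

Suppress the index $k$. Let $(\tilde y^j,\tilde u^j)$ be $(y^j,u^j)$ for $j>m$ and $(y,\hat u^m)$ for $j=m$. For $m\le j<J$ set
\[
a^j=\phi(\tilde y^j)-\phi(\tilde y^{j+1}),\qquad
b^j=\nabla_2f(\tilde y^j,\tilde u^j)-\nabla_2f(\tilde y^{j+1},\tilde u^{j+1}).
\]
As $\tilde u^j-\tilde u^{j+1}=W_ja^j$, Lemma \ref{lem:fore} gives
\begin{equation}\label{eq:ab}
[a^j]\le L_3Z_j,\qquad[b^j]\le L_2\big(Z_j+[W_ja^j]\big).
\end{equation}
Level $J$ is exact, so telescoping \eqref{eq:track} yields
\[
\hat u^m-K\phi(y)=\sum_{j=m}^{J-1}E_ja^j,\qquad
\hat s^m-K\nabla_2f(y,\hat u^m)=\sum_{j=m}^{J-1}E_jb^j .
\]
Therefore
\begin{align*}
e^m={}&\nabla_1f(y,\hat u^m)-\nabla_1f(y,K\phi(y))\\
&+\nabla\phi(y)\Big(K\big(\nabla_2f(y,\hat u^m)-\nabla_2f(y,K\phi(y))\big)+\sum_{j=m}^{J-1}E_jb^j\Big),
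\end{align*}
and the blockwise Lipschitz bounds imply
\[
[e^m]\le\sum_{j=m}^{J-1}\Big((L_1+L_2L_3)[E_ja^j]+L_2L_3K[E_ja^j]+L_3[E_jb^j]\Big).
\]
By \eqref{eq:facts} and \eqref{eq:ab}, the inner product of the $j$th summand with $v$ is at most
\[
\big(L_1L_3+L_2L_3+(2+2\sqrt2)L_2L_3^2\big)\|v\|_j\|Z_j\|_j\le5L\|v\|_j\|Z_j\|_j .\qedhere
\]
\end{proof}

Because of the corrections in \eqref{eq:p}, these errors are paired only with differences of the $z_k$.

\begin{lemma}\label{lem:corr}
\[
\sum_{k=1}^{\bar k}q^k\ip{\nabla F_0(y_k)-p_k}{z_k}\le\frac12\sum_{m,i}c_{m,i}D_{m,i}^2-\frac{L\theta}2\|D_0\|^2 .
\]
\end{lemma}
\begin{proof}
We have $g_k^0-\mu y_k=\nabla F_0(y_k)+e_k^0$ and $e_k^J=0$. Shift the index in the $j$th correction by $2^j-1$. The left side becomes
\begin{align*}
&-\sum_{k=1}^{\bar k}q^k\Big(\ip{e_k^0}{z_k}+\sum_{j=1}^J\ip{e_k^j-e_k^{j-1}}{z_{k+2^j-1}}\Big)\\
&\qquad=\sum_{m=0}^{J-1}\sum_{k=1}^{\bar k}q^k\ip{e_k^m}{z_{k+2^{m+1}-1}-z_{k+2^m-1}}\le\sum_{m=0}^{J-1}D_m^\top[e^m].
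\end{align*}
The last step uses the Cauchy--Schwarz inequality for each agent, and $q\ge1$. By Lemma \ref{lem:err}, this sum is at most
\[
15L\theta\sum_{j=0}^{J-1}2^jq^{2^j}\Big(\sum_{m=0}^{j+1}\|D_m\|_j\Big)^2
\le45L\theta\sum_{j=0}^{J-1}2^jq^{2^j}\sum_{m=0}^{j+1}(3/2)^{j+1-m}\|D_m\|_j^2,
\]
where we used Cauchy--Schwarz and $\sum_{l\ge0}(2/3)^l=3$. By \eqref{eq:c}, this is the stated bound.
\end{proof}

It remains to analyze the step \eqref{eq:w}.

\begin{lemma}\label{lem:mem}
\[
\sum_{k=1}^{\bar k}q^k\big(\ip{p_k}{z_k}+\Psi(w_k)-\Psi(x^*)\big)\le\frac\mu{2\theta}\|z_0\|^2-\frac12\sum_{m,i}c_{m,i}D_{m,i}^2 .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:w}, the $i$th block of $\nabla\Psi(w_k)$ is $-p_{i,k}-\sum_mc_{m,i}(z_{i,k}-z_{i,k-2^m})$ for $1\le k\le\bar k$. Since $\Psi$ is $\mu$-strongly convex,
\[
\ip{p_k}{z_k}+\Psi(w_k)-\Psi(x^*)\le-\frac\mu2\|z_k\|^2-\sum_{m,i}c_{m,i}\ip{z_{i,k}-z_{i,k-2^m}}{z_{i,k}} .
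\]
The right side vanishes for $k>\bar k$, so we may sum it over all $k\ge1$. For $h=2^m$, the identities $2\ip{a-b}{a}=\|a-b\|^2+\|a\|^2-\|b\|^2$ and $\sum_{k=1}^hq^k=(q^h-1)/\theta$ give
\[
2\sum_{k\ge1}q^k\ip{z_{i,k}-z_{i,k-h}}{z_{i,k}}
=D_{m,i}^2-(q^h-1)\Big([z]_i^2+\frac{\|z_{i,0}\|^2}\theta\Big).
\]
It therefore suffices to prove $\sum_mc_{m,i}(q^{2^m}-1)\le\mu$ for each $i$. We use
\[
q^h-1\le\theta hq^h,\qquad\sum_{m=0}^{j+1}2^m(3/2)^{j+1-m}\le8\cdot2^j,\qquad q^3\le\exp(6\theta)\le\exp(1/\sqrt\kappa).
\]
Together with \eqref{eq:c} and the last condition in \eqref{eq:ladder}, these yield
\[
\sum_mc_{m,i}(q^{2^m}-1)\le L\theta^2\Big(q+720\sum_{j=0}^{J-1}4^jq^{3\cdot2^j}\gamma_{j,i}\Big)\le722L\theta^2=\frac{722}{729}\mu .\qedhere
\]
\end{proof}

\subsection{Main Result}
\begin{theorem}\label{th:rate}
Let Assumptions 1--4 hold, and run DAGT-MS from any $x_0$ with a ladder of width $R$. After $2\Delta+4Rk$ rounds and $O((J+1)k)$ local evaluations per agent, where $k\ge1$,
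\[
\frac\mu2\|x_k-x^*\|^2\le F(x_k)-F^*\le2\Big(1-\frac1{27\sqrt\kappa}\Big)^k\big(F(x_0)-F^*\big).
\]
\end{theorem}
\begin{proof}
The costs follow from Lemma \ref{lem:time} and \eqref{eq:track}--\eqref{eq:g}. Since $x_k-y_k=\theta(w_k-w_{k-1})$, smoothness and then convexity give
\begin{align*}
F_0(x_k)&\le F_0(y_k)+\ip{\nabla F_0(y_k)}{x_k-y_k}+\tfrac{L\theta^2}2\|w_k-w_{k-1}\|^2\\
&\le(1-\theta)F_0(x_{k-1})+\theta F_0(x^*)+\theta\ip{\nabla F_0(y_k)}{w_k-x^*}+\tfrac{L\theta^2}2\|w_k-w_{k-1}\|^2 .
\end{align*}
Add $\Psi(x_k)\le(1-\theta)\Psi(x_{k-1})+\theta\Psi(w_k)$, subtract $F^*$, multiply by $q^k/\theta$ and sum. With $\delta_k=F(x_k)-F^*$, this gives
\[
\frac{q^{\bar k}\delta_{\bar k}-\delta_0}\theta\le\sum_{k=1}^{\bar k}q^k\big(\ip{\nabla F_0(y_k)}{z_k}+\Psi(w_k)-\Psi(x^*)\big)+\frac{L\theta}2\|D_0\|^2 .
\]
By Lemmas \ref{lem:corr} and \ref{lem:mem}, the right side is at most $\frac\mu{2\theta}\|x_0-x^*\|^2$. Strong convexity gives $\frac\mu2\|x-x^*\|^2\le F(x)-F^*$ for all $x$, and both claims follow.
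\end{proof}

\begin{remark}
Suppose that each $x_i$ is restricted to a closed convex set and $x_0$ is feasible. Project the right side of \eqref{eq:w} onto that set, and add the indicator functions of the sets to $\Psi$. The vector in the first line of the proof of Lemma \ref{lem:mem} is then a subgradient of $\Psi$ at $w_k$, and nothing else changes. Theorem \ref{th:rate} thus holds with $x^*$ the constrained minimizer.
\end{remark}

\section{Optimal Round Complexity}
\subsection{Auxiliary Results}
The first lemma builds a ladder by leaving remote agents out of the fast averages. This is where the fourth moment enters.

\begin{lemma}\label{lem:build}
Let $\psi\in\R^N$ and $\nu\in\R$ be nonnegative. Suppose that for every integer $l\ge1$ there is a matrix $Q_l$ with
\begin{equation}\label{eq:Q}
\|Q_l-K\|\le3^{-l},\qquad(Q_l)_{ij}=0\ \text{ if }\dist(j,i)>\psi_i+\psi_j+l\nu .
\end{equation}
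Then there is a ladder with $R\le6|\psi|_\kappa+4\nu+7$ and $J\le\lceil\log_2\Delta\rceil$.
\end{lemma}
\begin{proof}See Appendix \ref{app:build}.\end{proof}

The second lemma finds such matrices on any graph.

\begin{lemma}\label{lem:core}
Under Assumption 1, there are a set $S$ with $|S|\ge N/2$ and matrices $Q_l$ satisfying \eqref{eq:Q} with $\psi=\psi^S$ and $\nu=4\tau$.
\end{lemma}
\begin{proof}See Appendix \ref{app:core}.\end{proof}

The third lemma turns long distances into hard problems.

\begin{lemma}\label{lem:hard}
Let Assumption 1 hold and $\kappa\ge4$. Let $a_i,b_i$ lie in the unit ball of a Euclidean space, with $Y_{ij}=\ip{a_i}{b_j}\ge0$. Let $\alpha_i,\beta_i$ be nonnegative integers such that, for all $i,j$,
\begin{gather}
\max\{\alpha_i-\alpha_j,\ \beta_j-\beta_i\}\le\dist(j,i),\label{eq:h1}\\
Y_{ij}\ne0\ \Longrightarrow\ \alpha_i\le\dist(j,i)\ \text{ and }\ \beta_i\le\dist(i,j).\label{eq:h2}
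\end{gather}
Put $h_i=\alpha_i+\beta_i$. Suppose that $v\ge\one$, $\|v\|^2\le2N$, $\lambda_0>0$ and
\begin{equation}\label{eq:h3}
\frac\kappa{N^2}\sum_{i,j}Y_{ij}v_i\big(\cosh(\lambda_0h_i)-1\big)\ge24 .
\end{equation}
Then $\mathcal N(\mathcal G,\kappa,\epsilon)\ge\log(1/\epsilon)/(4\lambda_0)$ for all $\epsilon\in(0,1)$.
\end{lemma}
\begin{proof}See Appendix \ref{app:hard}.\end{proof}

\subsection{Main Result}
\begin{theorem}\label{th:main}
For every strongly connected graph $\mathcal G$ with $N\ge2$, every $\kappa\ge4$ and every $\epsilon\in(0,1/2]$,
\[
\max\Big\{\Delta,\ \frac{R_\kappa\sqrt\kappa}{336}\log\frac1\epsilon\Big\}
\le\mathcal N(\mathcal G,\kappa,\epsilon)
\le2\Delta+92R_\kappa\Big\lceil27\sqrt\kappa\log\frac2\epsilon\Big\rceil .
\]
Thus $\mathcal N(\mathcal G,\kappa,\epsilon)=\Theta(\Delta+R_\kappa\sqrt\kappa\log(1/\epsilon))$, and DAGT-MS attains this order.
\end{theorem}
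\begin{proof}
Lemmas \ref{lem:build} and \ref{lem:core} give a ladder of width at most $6\sigma_\kappa+16\tau+7\le23R_\kappa$. The upper bound now follows from Theorem \ref{th:rate} with $x_0=0$. We prove three lower bounds on $\mathcal N$.

\emph{The diameter.} Choose $i,j$ with $\dist(j,i)=\Delta$, and let all variables be scalar. Take $f_j=x_j^2/2-u$ and $f_l=x_l^2/2$ for $l\ne j$. Take $\phi_i=x_i$ and $\phi_l=0$ for $l\ne i$. The constants $\mu=L_1=L_3=1$ and $L_2=\kappa/2-1$ place this problem in $\mathcal P_\kappa$. All oracles other than those of $j$ map zero to zero, so $\mathcal X_i(t)=\{0\}$ for $t<\Delta$. Since $F(x)=\|x\|^2/2-x_i/N$, every point reachable by then has $F(x)\ge F(0)>F^*$. Hence $\mathcal N\ge\Delta$.

\emph{The averaging time.} The spectral distance from $K$ to the subspace $\mathcal B_{\tau-1}$ exceeds $1/10$. By duality, some matrix $X$ of nuclear norm $1$ is orthogonal to $\mathcal B_{\tau-1}$ and has $\frac1N\sum_{i,j}X_{ij}>1/10$. Its singular value decomposition gives $X_{ij}=\ip{\tilde a_i}{\tilde b_j}$ with $\sum_i\|\tilde a_i\|^2=\sum_j\|\tilde b_j\|^2=1$.

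Set $a_i=\tilde a_i\otimes\tilde a_i/\|\tilde a_i\|^2$, or $a_i=0$ if $\tilde a_i=0$, and define $b_j$ in the same way. Then $Y_{ij}\ge0$, and $Y_{ij}=0$ if $\dist(j,i)<\tau$. Also $|X_{ij}|=\|\tilde a_i\|\|\tilde b_j\|\sqrt{Y_{ij}}$, so Cauchy--Schwarz gives $\sum_{i,j}Y_{ij}\ge N^2/100$. Apply Lemma \ref{lem:hard} with $\alpha_i=\tau$, $\beta_i=0$, $v=\one$ and $\lambda_0=70/(\tau\sqrt\kappa)$. The left side of \eqref{eq:h3} is at least $70^2/200>24$. Therefore
\begin{equation}\label{eq:lb1}
280\,\mathcal N\ge\tau\sqrt\kappa\log(1/\epsilon).
\end{equation}

\emph{The fourth moment.} Let $S$ attain the maximum defining $\sigma_\kappa$, which is positive as $N\ge2$. Take the scalars $a_i=1$ and $b_j=1_{\{j\in S\}}$, and let $\alpha_i=\dist(S,i)$ and $\beta_i=\dist(i,S)$. Then \eqref{eq:h1} and \eqref{eq:h2} hold, and $h=\psi^S$. The numbers $\omega_i=\omega(h_i/\sigma_\kappa)$ satisfy $\sum_i\omega_i^2=N$. Choose $v_i=(1+\omega_i^2)^{1/2}$ and $\lambda_0=14/(\sigma_\kappa\sqrt\kappa)$. Jensen's inequality gives
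\[
\cosh y-1=y^2\int_0^1(1-t)\cosh(ty)\,dt\ge\frac{y^2}4\int_0^12(1-t)\exp(ty)\,dt\ge\frac{y^2}4\exp(y/3).
\]
Hence $\kappa(\cosh(\lambda_0h_i)-1)\ge49\omega_i$, and the left side of \eqref{eq:h3} is at least $49|S|/N>24$. Lemma \ref{lem:hard} gives $56\,\mathcal N\ge\sigma_\kappa\sqrt\kappa\log(1/\epsilon)$. Adding \eqref{eq:lb1} finishes the proof.
\end{proof}

Two ladders can be built without computing $R_\kappa$.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{th:main}, DAGT-MS reaches relative accuracy $\epsilon$ within either of the following numbers of rounds.
\begin{enumerate}
\item[(a)] $O\big((\Delta+m_4(\psi^{\{o\}})\sqrt\kappa)\log(1/\epsilon)\big)$, for any agent $o$.
\item[(b)] $O\big(\Delta+\sqrt{\kappa/(1-\rho)}\log(1/\epsilon)\big)$, if $A\in\mathcal B_1$ is symmetric and doubly stochastic with $\rho=\|A-K\|<1$.
\end{enumerate}
Moreover $R_\kappa=O(\Delta)$, and $R_\kappa=O((1-\rho)^{-1/2})$ in case (b).
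\end{corollary}
\begin{proof}
For (a), use Lemma \ref{lem:build} with $Q_l=K$, $\psi=\psi^{\{o\}}$ and $\nu=0$, and then \eqref{eq:m4}.

For (b), take $\psi=0$ and $\nu=\lceil3/\sqrt{1-\rho}\rceil$. If $\rho=0$, let $Q_l=A$. Otherwise use Chebyshev acceleration as in \cite{Scaman}: $Q_l=T_{l\nu}(A/\rho)/T_{l\nu}(1/\rho)$, where $T_r$ is the Chebyshev polynomial of degree $r$. Then $\|Q_l-K\|\le2(1+\sqrt{1-\rho})^{-l\nu}\le2\cdot8^{-l}\le3^{-l}$.

The bounds on $R_\kappa$ follow by comparing (a) and (b) with the lower bound of Theorem \ref{th:main} as $\epsilon\to0$.
\end{proof}

\begin{remark}
Theorem \ref{th:main} counts rounds, and its lower bound concerns span methods in unrestricted dimension. The graph, $\mu$ and $L$ are known in advance, and the constants are not optimized. The number of local evaluations exceeds the centralized count $\sqrt\kappa\log(1/\epsilon)$ by a factor $O(1+\log\Delta)$. Messages may be long for a general ladder. For the ladder in Corollary \ref{cor}(a), each multiplication is one summation and one broadcast along shortest-path trees rooted at $o$. Each link then carries only $O(1+\log\Delta)$ vectors of $\R^d$ per iteration.
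\end{remark}

\section{Discussion}
We first compare with \cite{Liu}. The rates proved there are governed by the spectral radii of nonnegative $4\times4$ matrices. For a step size $\alpha\le1/L_1$, three diagonal entries are at least $1-\mu\alpha$, $\rho+\alpha L_1L_3$ and $\rho+\alpha L_2L_3(1+L_3)$. A spectral radius below one therefore forces $\alpha L\le3$, and the radius is at least $\max\{\rho,1-3/\kappa\}$. So those theorems cannot certify fewer than order $\kappa+(1-\rho)^{-1}$ rounds per halving of the error, whatever the momentum. Theorem \ref{th:main} replaces this by $R_\kappa\sqrt\kappa=O(\sqrt{\kappa/(1-\rho)})$.

How much smaller than $\Delta$ and $(1-\rho)^{-1/2}$ can $R_\kappa$ be? Consider the undirected tree made of a star with center $o$ and a path of $D\ge2$ further agents attached to $o$. Let $N\ge2D$ and $\kappa\ge D^2$. Taking $S$ to be the star gives $\sigma_\kappa\ge(D^5/N)^{1/4}$, while $m_4(\psi^{\{o\}})\le2(1+D^5/N)^{1/4}$. Theorem \ref{th:main} and Corollary \ref{cor}(a) yield
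\begin{equation}\label{eq:broom}
\mathcal N=\Theta\Big(D+(1+D^5/N)^{1/4}\sqrt\kappa\log(1/\epsilon)\Big).
\end{equation}
Here $\Delta\ge D$. The vector $v$ that is $0$ on the star and $\dist(o,\cdot)$ on the path satisfies $v^\top(I-A)v\le D$ and $\|v-Kv\|^2\ge D^3/6$. Hence $1-\rho\le6/D^2$ for every admissible $A$. For $N=D^5$, the coefficient of $\sqrt\kappa\log(1/\epsilon)$ in \eqref{eq:broom} is $\Theta(1)$, whereas $\Delta$ and $(1-\rho)^{-1/2}$ are both $\Omega(N^{1/5})$.

The choice $N=D^3$ separates aggregative from consensus optimization. The coefficient in \eqref{eq:broom} is then $\Theta(N^{1/6})$. Now consider minimizing a $\mu$-strongly convex average $\frac1N\sum_i\varphi_i(x)$ of $L$-smooth, possibly nonconvex functions on the same tree. Write it as $F_1+F_2$, where
\[
F_1(x)=\frac1N\sum_{i\text{ on the path}}\varphi_i(x)-\frac{LD}{2N}\|x\|^2 .
\]
Then $F_1$ is $L'$-smooth with $L'=2L/D^2\in[\mu,L]$, and $F_2$ is convex and $L$-smooth. For such a splitting, the sliding method of \cite{Slide} uses $O(\sqrt{L'/\mu})$ gradients of $F_1$ and $O(\sqrt{L/\mu})$ gradients of $F_2$ per halving of its error bound. At $o$, these gradients cost $2D$ and $2$ rounds respectively. The consensus problem therefore needs only $O(\sqrt\kappa)$ rounds per halving.

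The difference comes from the private states. A remote group holding a fraction $m$ of the agents contributes curvature $Lm$ to a consensus objective. In an aggregative objective, its states can be coupled to the other states with strength $L\sqrt m$. Acceleration takes one more square root, which explains the fourth moment.

\section{Conclusion}
We have strengthened the linear convergence theorems of \cite{Liu} to an accelerated rate that is optimal among span methods, up to absolute constants, on every strongly connected network. The rate is set by the time for one rough average and by a weighted fourth moment of the distances. We do not know whether the logarithmic overhead in local evaluations can be removed while keeping this rate on every graph.

\section{Appendix}
\subsection{Proof of Lemma \ref{lem:build}}\label{app:build}
Let $r=3\max\{1,|\psi|_\kappa\}$ and $R=\lceil2r+4\nu\rceil$. Let $J\ge0$ be least with $2^JR\ge2\Delta$. These satisfy the stated bounds. Put $\omega_i=\omega(\psi_i/r)$. Since $\omega(t/3)\le\omega(t)/9$, we have $\frac1N\sum_i\omega_i^2\le1/81$.

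For $j<J$, let $I_j=\{i:\psi_i>2^jr\}$, and let $P_j$ be the diagonal projection that sets the coordinates in $I_j$ to zero. Define $W_j=P_jQ_{4\cdot2^j}P_j$ and $W_J=K$. By \eqref{eq:Q}, $W_j\in\mathcal B_{2^jR}$. Set
\[
\gamma'_{j,i}=81^{-2^j}+\frac{1_{\{i\in I_j\}}}{8\omega_i}+\frac8N\sum_{l\in I_j}\omega_l ,
\]
where the middle term is zero for $i\notin I_j$. We have
\[
W_j-K=P_j(Q_{4\cdot2^j}-K)P_j+(P_jKP_j-K).
\]
Using $2ab\le a^2/(8\omega_i)+8\omega_ib^2$, we get for all $v,v'\in\R^N$
\begin{align*}
|v^\top(W_j-K)v'|&\le81^{-2^j}\|v\|\|v'\|+\frac1N\sum_{i\in I_j}\sum_{l=1}^N\big(|v_i||v'_l|+|v'_i||v_l|\big)\\
&\le\frac12\sum_i\gamma'_{j,i}\big(v_i^2+(v'_i)^2\big).
\end{align*}
So the first condition in \eqref{eq:ladder} holds for any weights $\gamma_{j,i}\ge\gamma'_{j,i}$. As $\omega(2t)\ge4\omega(t)$, we have $\sum_{j:\,i\in I_j}\omega(2^j)\le\frac43\omega_i$. Consequently
\[
\sum_{j<J}\omega(2^j)\gamma'_{j,i}\le\sum_{j\ge0}4^j27^{-2^j}+\frac16+\frac{32}{3N}\sum_l\omega_l^2\le\frac1{23}+\frac16+\frac{32}{243}<\frac12 .
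\]
The weights $\gamma_{j,i}=\gamma'_{j,i}+\frac1N\sum_l\gamma'_{j,l}$ therefore satisfy all three conditions. \qed

\subsection{Proof of Lemma \ref{lem:core}}\label{app:core}
Take $W=K+E\in\mathcal B_\tau$ with $\|E\|\le1/10$. For $\lambda\in[4/5,6/5]$, let
\[
a=(I-E/\lambda)^{-1}\one,\qquad b=(I-E^\top/\lambda)^{-1}\one .
\]
The Neumann series gives $\|a-\one\|,\|b-\one\|\le\sqrt N/7$. Thus $\one^\top a/N=b^\top\one/N$ lies in $[6/7,8/7]$. By continuity we can fix $\lambda$ so that this number equals $\lambda$. Then $Wa=\lambda\one+\lambda(a-\one)=\lambda a$, and likewise $b^\top W=\lambda b^\top$.

The hyperplane $b^\perp$ is invariant under $W$. For $v\in b^\perp$ we have $\|Kv\|=|(\one-b)^\top v|/\sqrt N\le\|v\|/7$, so $\|Wv\|/\lambda\le\frac76(\frac17+\frac1{10})\|v\|\le\|v\|/3$. The matrix $B=\frac1N((b^\top a)I-ab^\top)$ maps into $b^\perp$ and has norm at most $2(8/7)^2\le3$. Hence $M_l=\frac{b^\top a}N(W/\lambda)^l\in\mathcal B_{l\tau}$ satisfies
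\[
\|M_l-ab^\top/N\|=\|(W/\lambda)^lB\|\le3^{1-l}.
\]

Let $C=\{i:a_i\ge1/2,\ b_i\ge1/2\}$. At most $8N/49$ agents lie outside $C$. Choose injections $\pi,\pi':\mathcal V\setminus C\to C$ that minimize $\sum_i\dist(\pi(i),i)$ and $\sum_i\dist(i,\pi'(i))$ respectively. Let $S$ be $C$ with both images removed, so that $|S|\ge25N/49$. Extend $\pi$ and $\pi'$ by the identity on $C$. Any agent outside $C$ could be reassigned to any element of $S$, so minimality gives
\begin{equation}\label{eq:host}
\dist(\pi(i),i)\le\dist(S,i),\qquad\dist(i,\pi'(i))\le\dist(i,S)\qquad(i\in\mathcal V).
\end{equation}

Let $\Pi$ and $\Pi'$ be the $N\times N$ matrices whose only nonzero entries are $\Pi_{i,\pi(i)}=1/a_{\pi(i)}$ and $\Pi'_{i,\pi'(i)}=1/b_{\pi'(i)}$. Then $\Pi a=\Pi'b=\one$. Each row has one nonzero entry, each column has at most two, and all entries lie in $[0,2]$. So both norms are at most $\sqrt8$. The matrix $Q_l=\Pi M_{4l}(\Pi')^\top$ thus satisfies $\|Q_l-K\|\le24\cdot81^{-l}\le3^{-l}$. If $(Q_l)_{ij}\ne0$, then $\dist(\pi'(j),\pi(i))\le4l\tau$, and \eqref{eq:host} gives $\dist(j,i)\le\psi_j^S+4l\tau+\psi_i^S$. \qed

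\subsection{Proof of Lemma \ref{lem:hard}}\label{app:hard}
\emph{Step 1: the problem.} Let $\bar h=\max_ih_i$, and let $M>\bar h$ be an integer. Index $\R^{2M}$ by $s\in\mathbb Z/2M\mathbb Z$, and let $|s|\in\{0,\dots,M\}$ be the cyclic distance to $0$. Let $U$ be the cyclic shift and $C_h=(U^h+U^{-h})/2$. The linear maps
\[
A_i\xi=\tfrac1{\sqrt2}\big(a_i\otimes U^{h_i}\xi,\ a_i\otimes U^{-h_i}\xi\big),\qquad
B_i\zeta=\tfrac1{\sqrt2}\big(b_i\otimes\zeta,\ b_i\otimes\zeta\big)
\]
have norm at most one and satisfy
\begin{equation}\label{eq:prod}
A_i^\top A_j=\ip{a_i}{a_j}C_{h_i-h_j},\quad A_i^\top B_j=B_j^\top A_i=Y_{ij}C_{h_i},\quad B_i^\top B_j=\ip{b_i}{b_j}I .
\end{equation}
Put $\ell=(\kappa-2)/8\ge\kappa/16$ and
\[
\eta_i=1+\frac\ell{Nv_i}\sum_jY_{ij},\qquad\eta'_j=1+\frac\ell N\sum_iY_{ij}v_i .
\]
Agent $i$ has the state $x_i=(\xi_i,\zeta_i)\in\R^{2M}\times\R^{2M}$ and the data
\[
\phi_i(x_i)=B_i\zeta_i,\qquad
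f_i(x_i,u)=\frac{\eta_i}2\|\xi_i\|^2+\frac{\eta'_i}2\|\zeta_i\|^2-\ell\ip{A_i\xi_i}{u}-\ip{r_i}{x_i},
\]
with $r_i$ chosen in Step 2. The coupling term of $F$ is $-\frac\ell N\sum_{i,j}Y_{ij}\ip{\xi_i}{C_{h_i}\zeta_j}$. Since $2\ip{\xi_i}{C_{h_i}\zeta_j}\le\|\xi_i\|^2/v_i+v_i\|\zeta_j\|^2$, the function $F$ is $1$-strongly convex. As $\eta_i,\eta'_i\le1+2\ell$, Assumptions 2--4 hold with $L_1=1+3\ell$, $L_2=\ell$ and $L_3=1$. Hence $L=\kappa$, and the problem lies in $\mathcal P_\kappa$.

\emph{Step 2: a slowly decaying minimizer.} Consider the quadratic form on $\R^{2N}$
\[
\Phi_\lambda(\bar\xi,\bar\zeta)=\sum_i\big(\eta_i\bar\xi_i^2+\eta'_i\bar\zeta_i^2\big)-\frac{2\ell}N\sum_{i,j}Y_{ij}\cosh(\lambda h_i)\bar\xi_i\bar\zeta_j .
\]
It is positive definite at $\lambda=0$, by the inequality just used. By \eqref{eq:h3},
\[
\Phi_{\lambda_0}(v,\one)=\|v\|^2+N-\frac{2\ell}N\sum_{i,j}Y_{ij}v_i\big(\cosh(\lambda_0h_i)-1\big)\le0 .
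\]
So for some $\lambda\in(0,\lambda_0]$, the matrix of $\Phi_\lambda$ has a unit null vector $(\bar\xi,\bar\zeta)$.

Let $\chi_s=\cosh(\lambda(M-|s|))$. For $0\le s\le2M$ this equals $\cosh(\lambda(M-s))$. Hence $(C_h\chi)_s=\cosh(\lambda h)\chi_s$ whenever $0\le h\le\bar h\le|s|$. Set $x_i^*=(\bar\xi_i\chi,\bar\zeta_i\chi)$ and $r=(\nabla^2F)x^*$, which is legitimate because the Hessian does not depend on $r$. Then $x^*$ minimizes $F$. By the choice of $(\bar\xi,\bar\zeta)$, both components of each $r_i$ vanish for $|s|\ge\bar h$.

\emph{Step 3: the speed of information.} Let $\mathcal E_c\subseteq\R^{2M}$ consist of the vectors supported on $|s|\le c$. Define
\[
\mathcal S_i(t)=\mathcal E_{2t+2\bar h+\beta_i-\alpha_i}\times\mathcal E_{2t+2\bar h}\quad(t\ge0),\qquad\mathcal S_i(t)=\{0\}\quad(t<0).
\]
Let $\mathcal R_i(t)$ be the span of all $A_j\xi$ and $B_j\zeta$ with $j\in\mathcal V$ and $(\xi,\zeta)\in\mathcal S_j(t-\dist(j,i))$. We claim that $\mathcal X_i(t)\subseteq\mathcal S_i(t)$ and $\mathcal U_i(t)\subseteq\mathcal R_i(t)$.

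Rounds preserve these inclusions by the triangle inequality. For local steps, note that $r_i\in\mathcal S_i(0)$, and that $\phi_i$ and $\nabla_2f_i$ map $\mathcal S_i(t)$ into $\mathcal R_i(t)$. It remains to show that $A_i^\top$ and $B_i^\top$ map $\mathcal R_i(t)$ into the first and second factor of $\mathcal S_i(t)$ respectively. Write $\delta=\dist(j,i)$. The operator $C_h$ increases the support radius by at most $|h|$, so by \eqref{eq:prod} there are four cases.
\begin{itemize}
\item For $A_i^\top A_j$ we need $|h_i-h_j|+(\beta_j-\alpha_j)-(\beta_i-\alpha_i)\le2\delta$. The left side equals $2\max\{\alpha_i-\alpha_j,\beta_j-\beta_i\}$, so this is \eqref{eq:h1}.
\item For $A_i^\top B_j\ne0$ we need $h_i-(\beta_i-\alpha_i)=2\alpha_i\le2\delta$, which follows from \eqref{eq:h2}.
\item For $B_i^\top A_j\ne0$ we need $h_j+\beta_j-\alpha_j=2\beta_j\le2\delta$, which follows from \eqref{eq:h2} applied to $Y_{ji}$.
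\item The map $B_i^\top B_j$ does not enlarge supports.
\end{itemize}
This proves the claim.

\emph{Step 4: restarting.} Let $t=\mathcal N(\mathcal G,\kappa,\epsilon)$, which we may assume is finite. Translating the states by a vector $x'$ preserves $\mathcal P_\kappa$. Once $x'_i\in\mathcal X_i$, a local step for the translated problem is also one for the original problem. By induction, for every $l\ge1$ and every problem in $\mathcal P_\kappa$, some $x\in\prod_i\mathcal X_i(lt)$ satisfies $F(x)-F^*\le\epsilon^l(F(0)-F^*)$.

Apply this to the problem above with $M=2lt+3\bar h+1$. By Step 3, all coordinates of $x$ with $s=M$ vanish. Since $\chi_M=1$, we get $F(x)-F^*\ge\frac12\|x-x^*\|^2\ge\frac12$. On the other hand, $F(0)-F^*\le\frac\kappa2\|\chi\|^2\le\kappa M\exp(2\lambda_0M)$. Therefore
\[
l\log(1/\epsilon)\le2\lambda_0M+\log(2\kappa M).
\]
Dividing by $l$ and letting $l\to\infty$ gives $\log(1/\epsilon)\le4\lambda_0t$. \qed

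\end{document}
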